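# Lower Quotas Push the Parameterized Hardness of Fair $k$-Median Beyond $1+2/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly constrained fair $k$-median (DF-$k$-MED) bounds the share of each client color in every cluster and the number of opened facilities of each color. When fairness may be violated by one, it has a $(4+\epsilon)$-approximation in Fixed-Parameter Tractable (FPT) time parameterized by $k$ alone. The known lower bound for such algorithms is $1+2/e\approx1.7358$, inherited from ordinary $k$-median, where it is tight. In this paper, we show that fairness makes the problem strictly harder. Under the Exponential Time Hypothesis (ETH), no FPT$(k)$-time algorithm achieves ratio $1.7426$, even with disjoint client colors, a single facility color, and additive violation $n^{1-\epsilon}$. More generally, suppose that every cluster must contain each color in at least $s$ times its population share. For every rational $s\in(0,1)$, we obtain under ETH an explicit lower bound above $1+2/e$, on metrics whose client–facility distances are $1$ or $3$. On the same metrics, ratio $1+2/e+\epsilon$ is achievable with violation one for $s=0$ and $s=1$. There, approximate proportionality is harder than both exact proportionality and no fairness requirement.

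## 1 Introduction

The metric $k$-median problem is one of the basic models of clustering. It asks for $k$ facilities minimizing the total distance from the clients to the facilities serving them. Its approximability is well understood in FPT$(k)$-time, that is, in time $T(k)n^{O(1)}$ for a computable function $T$. [Cohen-Addad *et al.*, 2019] gave a $(1+2/e+\epsilon)$-approximation and proved it tight under Gap-ETH, and [Guruswami *et al.*, 2024] obtained the lower bound from ETH. The same ratio is achievable under quotas on the opened facilities [Thejaswi *et al.*, 2022], and even under a general matroid constraint [Inamdar, 2026].

Group fairness constrains the composition of the clusters. [Chierichetti *et al.*, 2017] introduced it for two colors. [Bercea *et al.*, 2019] and [Bera *et al.*, 2019] allowed lower and upper quotas for $m$ colors, and gave constant-factor approximations with small additive violations. [Bandyapadhyay *et al.*, 2024b] obtained ratio $3+\epsilon$ in FPT$(k,m)$-time. [Dickerson *et al.*, 2023] combined group fairness with facility quotas, and the $k$-median version of their model is DF-$k$-MED. For this problem, [Funk *et al.*, 2026] gave a polynomial-time $10.081$-approximation with violation two. [Wu *et al.*, 2025] gave a $(4+\epsilon)$-approximation with violation one, in time FPT in $k$ alone for any number of colors.

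Stronger hardness results are known for related models. [Bandyapadhyay *et al.*, 2024a] proved that pairwise fair $k$-median with overlapping groups and no violation is NP-hard to approximate within $n^{1-\epsilon}$. [Cheng *et al.*, 2026] proved NP-hardness below ratio $3$ for fair $k$-means with overlapping groups and unbounded $k$. [Goyal and Jaiswal, 2021] proved a parameterized lower bound of $3$ for socially fair $k$-median, which minimizes the largest cost of a group.

None of these results applies to the setting of [Wu *et al.*, 2025], in which colors are disjoint, costs are summed, and violation is allowed. It is therefore natural to ask whether their ratio can be improved all the way to $1+2/e+\epsilon$.

### 1.1 Our Contributions

We answer this question negatively under ETH. To our knowledge, this is the first parameterized separation of group fair $k$-median from ordinary $k$-median that holds for disjoint colors and tolerates violation.

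Call an instance *$s$-fair* if its only client constraint is that every cluster contains each color in at least $s$ times its population share. Define

$$L(s)=e^{-1-s}\Big(1+s+\frac{s^2}{2}\Big)+\Big(1-\frac{5}{2e}\Big)\big(s-1+e^{-s}\big).$$

We have $L(0)=L(1)=1/e$, and $L(s)>1/e$ for $0<s<1$ (Lemma 7). Our results concern *coverage instances*, in which client–facility distances are $1$ or $3$ (Definition 4).

- We prove the lower bound $1+2L(s)$ under ETH. It uses one facility color, so it also applies to group fair $k$-median without facility quotas.
- We show that, on coverage instances, the additional hardness disappears at both $s=0$ and $s=1$.

Table 1 compares the bounds. The formal statements follow.

| Instances | FPT$(k)$ ratio | Lower bound under ETH |
|---|---|---|
| No fairness | $1+2/e+\epsilon$ [Cohen-Addad *et al.*, 2019] | $1+2/e-\epsilon$ |
| Facility quotas | $1+2/e+\epsilon$ [Inamdar, 2026] | $1+2/e-\epsilon$ |
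| $s$-fair coverage, $s\in\{0,1\}$ | $1+2/e+\epsilon$ (Theorem 2) | $1+2/e-\epsilon$ |
| DF-$k$-MED | $4+\epsilon$ [Wu *et al.*, 2025] | $1.7426$ (Theorem 1) |

Table 1: Parameterized bounds when violation one is allowed.

**Theorem 1.** *Assume ETH, and fix a rational $s\in(0,1)$ and $\epsilon\in(0,1)$. No FPT$(k)$-time algorithm for* DF-$k$-MED *achieves ratio $1+2L(s)-\epsilon$, even with additive violation $n^{1-\epsilon}$. This holds on $s$-fair coverage instances with one facility color and at most $\log^4 n$ disjoint client colors of equal size. For squared distances, the bound is $1+8L(s)-\epsilon$.*

*Moreover, for every $\theta\in(1-1/e,1]$, some ratio larger than $1+2/e$ remains unachievable for* DF-$k$-MED *when the output only has to meet $\theta$ times each lower quota.*

Taking $s=3/5$ rules out ratio $1.7426$ for $k$-median. It also rules out $3.970$ for $k$-means, whose unconstrained threshold is $1+8/e\approx3.943$. The reduction is deterministic, so randomized algorithms are ruled out under randomized ETH.

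**Theorem 2.** *For $s\in\{0,1\}$ and any $\epsilon>0$, $s$-fair coverage instances of* DF-$k$-MED *have a randomized algorithm with expected ratio $1+2/e+\epsilon$, violation one, and running time $(O(k/\epsilon))^k n^{O(1)}$.*

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $\mathrm{Po}(\lambda)$ denote a Poisson variable with mean $\lambda$.

**Definition 3** (the DF-$k$-MED problem)**.** *An instance has a metric $d$ on facilities $\mathcal F$ and clients $\mathcal C$, with $n=|\mathcal F\cup\mathcal C|$. The facilities are partitioned into colors $\mathcal F_1,\dots,\mathcal F_t$, with quotas $k_1,\dots,k_t$ summing to $k$. The clients are partitioned into colors $\mathcal C_1,\dots,\mathcal C_m$, with quotas $\beta_h\le\alpha_h$. A solution is a set $\mathcal H$ of $k$ facilities with $|\mathcal H\cap\mathcal F_j|\le k_j$ for all $j$, together with a mapping $\phi:\mathcal C\to\mathcal H$. Its cost is $\sum_c d(c,\phi(c))$. It is $(\theta,\Delta)$-feasible if, for all $f\in\mathcal H$ and $h\in[m]$,*

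$$\theta\beta_h|\phi^{-1}(f)|-\Delta\;\le\;|\phi^{-1}(f)\cap\mathcal C_h|\;\le\;\alpha_h|\phi^{-1}(f)|+\Delta .$$

*The optimal cost $opt$ is the minimum cost of a $(1,0)$-feasible solution.*

Clusters may be empty. Additive violation $\Delta$ means $(1,\Delta)$-feasibility. We reserve the phrase *violation one* for the notion of [Bercea *et al.*, 2019], used by [Wu *et al.*, 2025]: all cluster sizes and color counts are floors or ceilings of those of a fair fractional assignment. Such a solution is $(1,2)$-feasible. [Bercea *et al.*, 2019] round any fair fractional assignment to such a solution in polynomial time without increasing its cost.

**Definition 4** (coverage instances)**.** *A coverage instance is given by a bipartite graph between $\mathcal F$ and $\mathcal C$. A client and a facility are at distance $1$ if adjacent and $3$ otherwise. Distinct points on the same side are at distance $2$. An instance is $s$-fair if $\beta_h=s|\mathcal C_h|/|\mathcal C|$ and $\alpha_h=1$ for all $h$.*

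Such metrics go back to [Guha and Khuller, 1998]. A client $c$ is *missed* if it is not adjacent to $\phi(c)$. If a fraction $\mu$ of the clients is missed, the cost is $(1+2\mu)|\mathcal C|$. With squared distances it is $(1+8\mu)|\mathcal C|$.

We use two known results. A 2-CSP instance has variables over an alphabet $\Sigma$, and each of its constraints involves two distinct variables. Its value is the largest fraction of constraints satisfied by one assignment.

**Theorem 5** ([Guruswami *et al.*, 2024])**.** *Assume ETH. There are constants $\gamma>0$ and $D$ such that the following holds for 2-CSP instances with $K$ constraints, in which each variable occurs at most $D$ times. For no computable $T$ can satisfiable instances be distinguished from instances of value at most $1-\gamma$ in time $T(K)|\Sigma|^{O(\sqrt K)}$.*

Their Theorems 1.2 and 4.1 give the stronger exponent $K^{1-o(1)}$. The degree bound follows by the standard expander replacement [Dinur, 2007], which keeps the alphabet and changes $K$ and $\gamma$ by constant factors.

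In a *projection game*, two non-communicating provers receive a random pair of questions. Given the questions, the first answer determines the only acceptable second answer. The value of the game is the maximum acceptance probability.

**Theorem 6** ([Rao, 2011])**.** *For all $\gamma',\eta>0$ there is $r_0$ such that, for every projection game of value at most $1-\gamma'$ and every $r\ge r_0$, the $r$-fold parallel repetition has value at most $\eta$.*

Finally, for $s\in(0,1)$, $\theta\in(0,1]$ and integers $j\ge0$, let

$$\psi_{s,\theta}(j)=\max\{e^{-s}s^j,\;\theta s-1+e^{-s}\},\qquad L(s,\theta)=\mathbb E\,\psi_{s,\theta}(\mathrm{Po}(1)).$$

The function $\psi_{s,\theta}$ is convex and non-increasing, with values in $[0,1]$.

**Lemma 7.** *We have $L(s,1)=L(s)$. If $\theta s>1-e^{-s}$, then $L(s,\theta)>1/e$. In particular, $L(s)>1/e$.*

*Proof.* We have $e^s(s-1+e^{-s})=\sum_{j\ge2}\frac{j-1}{j!}s^j$. The coefficients form a probability distribution on $\{2,3,\dots\}$ with mean $e$. Hence the sum is at most $s^2$, and by Jensen's inequality it is at least $s^e\ge s^3$. The maximum in $\psi_{s,1}(j)$ is therefore the first term for $j\le2$ and the second for $j\ge3$. This gives the formula for $L(s)$.

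Next, $\mathbb E[e^{-s}s^{\mathrm{Po}(1)}]=e^{-s}e^{s-1}=1/e$. If $\theta s-1+e^{-s}>0$, then $\psi_{s,\theta}(j)>e^{-s}s^j$ for all large $j$, so $L(s,\theta)>1/e$. □

## 3 An Overview of Our Reduction

We build on the coverage reduction of [Feige, 1998] and its parameterized versions [Cohen-Addad *et al.*, 2019; Manurangsi, 2020]. In these reductions, facilities carrying consistent labels partition the clients. Facilities carrying inconsistent labels behave like independent random sets, and leave a $1/e$ fraction uncovered. Our new ingredient makes the coverage of each color fluctuate, so that lower quotas prevent a solution from using all of it.

Give every color mass one. In the intended solution, each facility serves an *ordinary* share $s/k$ of every color. For each color, one *lucky* facility also serves the remaining mass $1-s$. Luck is spread evenly over the facilities, so the solution is fair.

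With inconsistent labels, the ordinary shares cover only mass $1-e^{-s}$ of a color. The number $N$ of lucky facilities behaves like $\mathrm{Po}(1)$. This gives two lower bounds on the missed mass.

- Mass $e^{-s}s^N$ has no opened neighbor. This alone averages to $1/e$.
- The unlucky facilities need mass $s$ to meet their quotas, but are adjacent to only $1-e^{-s}$. They must take mass $s-1+e^{-s}$ at distance $3$, however many lucky facilities there are.

The second bound is larger when $N\ge3$, and the expected maximum is $L(s)$.

The difficulty is that a lucky facility must coordinate with all the other facilities. If they all shared the same information, guessing one facility would reveal it. We therefore arrange a 2-CSP into rows and columns of size about $\sqrt K$, in the spirit of birthday repetition [Aaronson *et al.*, 2014]. A lucky facility reads a column, while an ordinary share depends only on the intersection of a row with that column. This is why Theorem 5 must exclude exponent $O(\sqrt K)$.

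## 4 Parameterized Hardness of Doubly Constrained Fair Clustering

Fix a rational $s\in(0,1)$ and a constant $\eta\in(0,1/9)$, and let $\delta=3\sqrt\eta$. Consider a 2-CSP instance $\mathcal I$ as in Theorem 5. We may assume that every variable occurs in a constraint and that each constraint alone is satisfiable. Call $\mathcal I$ a *no-instance* if its value is at most $1-\gamma$.

### 4.1 Arranging Rows and Columns

**Lemma 8.** *In polynomial time, we can partition the constraints into $O(\sqrt K)$ rows and the variables into $O(\sqrt K)$ columns, each of size at most $\lceil\sqrt K\rceil$, with the following properties. The constraints in a row have disjoint variables, and at most one variable of a given column occurs in a given row.*

*Proof.* Let $q=\lceil\sqrt K\rceil$. Greedily partition the constraints into at most $2D$ matchings. Cut these into at most $K/q+2D$ rows of size at most $q$.

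Say that two variables conflict if they occur in a common row. Each variable has fewer than $2Dq$ conflicts, so greedy coloring gives at most $2Dq$ conflict-free classes. There are at most $2K$ variables, so the classes can be cut into at most $2K/q+2Dq$ columns of size at most $q$. □

Consider the following projection game. Choose a row and a column uniformly and independently. Let $v$ be their common variable, or $\bot$ if there is none. The first prover receives the row and answers with an assignment to its variables that satisfies its constraints. The second receives the column and $v$, and answers with a value for $v$. They win if they agree on $v$, where the value of $\bot$ is always $\bot$.

A variable determines its column, so a strategy of the second prover defines an assignment of $\mathcal I$. In a no-instance, this assignment violates at least $\gamma K$ constraints. Each violated constraint contains a variable on which the first prover's answer to its row disagrees with the assignment. Since rows are matchings, this gives $\gamma K$ distinct losing row–column pairs, out of $O(K)$. Thus the value is at most $1-\gamma'$ for a constant $\gamma'>0$.

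Choose a constant $r$ such that $2^{-r}\le\eta$ and, by Theorem 6, the $r$-fold repetition has value at most $\eta$ on no-instances. We use the following notation for the repeated game.

- $\mathcal R$ and $\mathcal K$ are the sets of $r$-tuples of rows and of columns. For $\rho\in\mathcal R$ and $\kappa\in\mathcal K$, the tuple of common variables is $v(\rho,\kappa)$.
- A *label* $A$ of $\rho$ is an $r$-tuple of satisfying assignments to its rows. A label $B$ of $\kappa$ is an $r$-tuple of assignments to its columns.
- A *block of $\kappa$* is a question $b=(\kappa,v)$ to the second prover. Let $P_b=\{\rho:v(\rho,\kappa)=v\}$. For fixed $\kappa$, these sets partition $\mathcal R$.
- For a label $A$ of some $\rho\in P_b$, the string $A|_b$ lists its values on $v$. For a label $B$ of $\kappa$, define $B|_b$ in the same way.

A *random block of $\kappa$* equals $b$ with probability $|P_b|/|\mathcal R|$. A *random block* is a random block of a uniform $\kappa$. The questions of the game can be sampled by taking a random block $b$ and then a uniform $\rho\in P_b$. In particular, this $\rho$ is uniform in $\mathcal R$.

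### 4.2 Constructing the Instance

Call the elements of $\mathcal R\times\mathcal K$ *slots*, and let $k=|\mathcal R||\mathcal K|$. The two variables of a constraint lie in different columns, so $k\ge2^r\ge1/\eta$.

Let $Q=\lceil k^2/\sqrt\eta\rceil$. We hash the strings $A|_b$ and $B|_b$ to *keys* in $[Q]$. Encode a string by $\ell=O(r\log|\Sigma|)$ bits, and read them as the coefficients of a polynomial $x(\cdot)$ modulo a prime $p\in[Q\ell,2Q\ell]$. Let $\mathcal G$ be the family of maps

$$x\mapsto 1+\big(((a\,x(y)+a')\bmod p)\bmod Q\big),\qquad y,a,a'\in\mathbb F_p,\ a\ne0 .$$

Two distinct polynomials agree at a random $y$ with probability at most $1/Q$. The remaining map is universal [Carter and Wegman, 1979]. Hence distinct strings collide with probability at most $2/Q$, and $|\mathcal G|\le(2Q\ell)^3$.

Algorithm 1 describes the colors and clients by rational probability distributions. We realize them by taking copies of each outcome in proportion to its probability. Copies of a color are distinct colors, and all colors have equally many clients.

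**Algorithm 1:** The reduction to DF-$k$-MED

**Input:** A 2-CSP instance $\mathcal I$
**Output:** An $s$-fair coverage instance with one facility color and parameter $k$

1. For each slot $(\rho,\kappa')$, label $A$ of $\rho$, and label $B$ of $\kappa'$, create a facility $(\rho,\kappa',A,B)$.
2. Create the colors $h=(\kappa,b_0,g,\tau)$. Here $\kappa\in\mathcal K$ is uniform, $b_0$ is a random block, and $g\in\mathcal G$ is uniform, all independently. Then $\tau:[Q]\to P_{b_0}$ is a uniform function.
3. Call $(\rho,\kappa',A,B)$ *lucky* for $h$ if $\kappa'=\kappa$, $\rho\in P_{b_0}$, and $\tau(g(A|_{b_0}))=\rho$.
4. Create the clients $(b,\chi)$ of color $h$. Here $b$ is a random block of $\kappa$. Independently for each $z\in[Q]$, the value $\chi(z)$ is $\star$ with probability $1-s$, and otherwise is a uniform slot in $P_b\times\mathcal K$.
5. Make $(\rho,\kappa',A,B)$ adjacent to the client $(b,\chi)$ of color $h$ in either of two cases:
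   - *ordinary edge:* $\rho\in P_b$ and $\chi(g(A|_b))=(\rho,\kappa')$;
   - *lucky edge:* the facility is lucky for $h$ and $\chi(g(B|_b))=\star$.
6. **return** the coverage instance with $\beta_h=s/m$ and $\alpha_h=1$.

**Lemma 9.** *Every facility has ordinary edges to exactly an $s/k$ fraction of each color, and is lucky for exactly a $1/k$ fraction of the colors. If $\mathcal I$ is satisfiable, then $opt=|\mathcal C|$.*

*Proof.* Fix a facility $(\rho,\kappa',A,B)$. For a given color, exactly one block $b$ of $\kappa$ has $\rho\in P_b$. The ordinary fraction is therefore

$$\frac{|P_b|}{|\mathcal R|}\cdot\frac{s}{|P_b||\mathcal K|}=\frac sk .$$

The facility is lucky for a random color with probability

$$\frac1{|\mathcal K|}\sum_{b_0:\,\rho\in P_{b_0}}\frac{\Pr[b_0]}{|P_{b_0}|}=\frac1{|\mathcal K||\mathcal R|}=\frac1k .$$

Now let $\sigma$ satisfy $\mathcal I$, and open in every slot the facility whose labels are restrictions of $\sigma$. Fix a color. All opened facilities with $\rho\in P_{b_0}$ have the same string $A|_{b_0}$, so exactly one opened facility is lucky.

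Consider a client $(b,\chi)$ of this color. The strings $A|_b$ of the opened facilities with $\rho\in P_b$ all coincide with the string $B|_b$ of the lucky facility. Let $z$ be their key. If $\chi(z)=\star$, the client's only opened neighbor is the lucky facility. Otherwise, its only opened neighbor is the facility in slot $\chi(z)$.

Assign each client to this neighbor. Every cluster has size $(s/k+(1-s)/k)|\mathcal C|=|\mathcal C|/k$. It contains at least $s|\mathcal C_h|/k=\beta_h|\mathcal C|/k$ clients of each color $h$. The solution is thus $(1,0)$-feasible and misses no client. □

### 4.3 Bounding the Cost of Arbitrary Solutions

Throughout this subsection, $\mathcal I$ is a no-instance and $\mathcal H$ is any set of $k$ facilities. It may contain many facilities of the same slot.

We first show that opened facilities rarely agree. For $\kappa'\in\mathcal K$, a block $b$, and $g\in\mathcal G$, define

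$$a(\kappa',b,g)=\max_{z\in[Q]}\ \Pr_{\rho\in P_b}\big[\text{some }(\rho,\kappa',A,B)\in\mathcal H\text{ has }g(A|_b)=z\big].$$

**Lemma 10.** *For a uniform $\kappa'$, a random block $b$, and a uniform $g$, chosen independently, we have $\mathbb E\,a(\kappa',b,g)\le\delta$.*

*Proof.* Define $a_0(\kappa',b)$ in the same way, with strings in place of keys. At most $k$ strings are involved, and $g$ is injective on them except with probability $k^2/Q\le\sqrt\eta$. Hence $\mathbb E\,a\le\mathbb E\,a_0+\sqrt\eta$.

Call a slot *crowded* if it has more than $1/\sqrt\eta$ opened facilities. At most a $\sqrt\eta$ fraction of the $k$ slots is crowded.

Fix $\kappa'$ and play the repeated game as follows. The first prover answers $\rho$ with the label $A$ of a uniform opened facility in slot $(\rho,\kappa')$, or arbitrarily if there is none. The second answers $b$ with a string attaining $a_0(\kappa',b)$. If the slot is not crowded and contains an opened facility with that string, they win with probability at least $\sqrt\eta$. Therefore

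$$\eta\ge\sqrt\eta\,\Big(\mathbb E_b\,a_0(\kappa',b)-\Pr_\rho[(\rho,\kappa')\text{ is crowded}]\Big).$$

Averaging over $\kappa'$ gives $\mathbb E\,a_0\le2\sqrt\eta$. □

The next lemma turns this into a comparison with a Poisson variable. It allows summands larger than one, as needed for slots with several opened facilities.

**Lemma 11.** *Let $\xi$ be a random variable. Suppose that, given $\xi$, the variable $N$ is a finite sum of independent nonnegative integer variables, each nonzero with probability at most $a(\xi)\le1$. If $\mathbb E N\le\lambda\le1$, then every convex non-increasing $\psi:\mathbb Z_{\ge0}\to[0,1]$ satisfies*

$$\mathbb E\,\psi(N)\ge\mathbb E\,\psi(\mathrm{Po}(\lambda))-(\mathbb E\,a(\xi))^{1/4}.$$

*Proof.* Fix $\xi$, write $a=a(\xi)$, and let $Z$ be a summand with mean $\nu$. We claim that, for every integer $j\ge0$,

$$\mathbb E\,\psi(j+Z)\ge\mathbb E\,\psi(j+\mathrm{Po}(\nu))-\nu\sqrt a.\tag{1}$$

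If $\nu>\sqrt a$, the left side is at least $\psi(j)-a\ge\psi(j)-\nu\sqrt a$, and (1) follows by monotonicity.

If $\nu\le\sqrt a$, convexity gives $\psi(j+Z)\ge\psi(j)+Z(\psi(j+1)-\psi(j))$. The left side is then at least $\mathbb E\,\psi(j+Z')$, where $Z'$ is Bernoulli with mean $\nu$. The total variation distance between $Z'$ and $\mathrm{Po}(\nu)$ is $\nu(1-e^{-\nu})\le\nu^2\le\nu\sqrt a$. This proves (1).

Let $\Psi(x)=\mathbb E\,\psi(\mathrm{Po}(x))$ and $\lambda_\xi=\mathbb E[N\mid\xi]$. Replace the summands one at a time by independent Poisson variables, using (1). Since $\psi$ has values in $[0,1]$, we obtain

$$\mathbb E[\psi(N)\mid\xi]\ge\Psi(\lambda_\xi)-\min\{1,\lambda_\xi\sqrt a\}\ge\Psi(\lambda_\xi)-(\lambda_\xi\sqrt a)^{1/2}.$$

The first and second derivatives of $\Psi$ are expectations of the first and second differences of $\psi$. Thus $\Psi$ is non-increasing and convex, and $\mathbb E\,\Psi(\lambda_\xi)\ge\Psi(\lambda)$. By the Cauchy–Schwarz and Jensen inequalities, the expected error is at most $(\mathbb E\lambda_\xi\cdot\mathbb E\sqrt a)^{1/2}\le(\mathbb E\,a)^{1/4}$. □

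**Lemma 12.** *In a no-instance, every $(\theta,\Delta)$-feasible solution $(\mathcal H,\phi)$ misses a fraction of the clients that is at least*

$$L(s,\theta)-3\delta^{1/4}-\frac1k-\frac{km\Delta}{|\mathcal C|}.$$

*Proof.* For a color $h=(\kappa,b_0,g,\tau)$, define the following quantities.

- $\mu_h$ is the fraction of $\mathcal C_h$ that is missed.
- $u_h$ is the fraction of $\mathcal C_h$ with no ordinary edge to $\mathcal H$.
- $N_h$ is the number of opened facilities that are lucky for $h$.
- $W_h$ is the fraction of all clients assigned to these lucky facilities.

Let $\bar a(b,g)=\mathbb E_{\kappa'}a(\kappa',b,g)$, and let $\delta_h$ be its mean over a random block $b$ of $\kappa$. For a uniform color $h$, Lemmas 9 and 10 give

$$\mathbb E N_h=1,\qquad\mathbb E W_h=1/k,\qquad\mathbb E\,\delta_h\le\delta.\tag{2}$$

We first fix $h$ and bound $u_h$. For a block $b$ of $\kappa$, let $p_{b,z}$ be the fraction of slots in $P_b\times\mathcal K$ that contain an opened facility with $g(A|_b)=z$. Then $p_{b,z}\le\bar a(b,g)$.

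Count the ordinary edges from a random client $(b,\chi)$ to $\mathcal H$, grouped by key. Given $b$, the counts for different keys are independent, and the count for $z$ is nonzero with probability $sp_{b,z}$. By Lemma 9, the total has mean $s$. Apply Lemma 11 with $\xi=b$ and with $\psi$ the indicator of $0$. This gives

$$u_h=\mathbb E_b\prod_z(1-sp_{b,z})\ge e^{-s}-\delta_h^{1/4}.\tag{3}$$

Next we count the clients with no opened neighbor. Given $b$, let $Y$ be the set of keys $g(B|_b)$ of the lucky opened facilities, so $|Y|\le N_h$. The client has no opened neighbor with probability

$$
\begin{aligned}
\prod_{z\notin Y}(1-sp_{b,z})\prod_{z\in Y}s(1-p_{b,z})
&\ge s^{N_h}\prod_z(1-sp_{b,z})\prod_{z\in Y}(1-p_{b,z})\\
&\ge s^{N_h}\prod_z(1-sp_{b,z})-N_h\,\bar a(b,g).
\end{aligned}
$$

Every such client is missed. Averaging over $b$ and using $\mu_h\ge0$, we get

$$\mu_h\ge s^{N_h}u_h-\min\{1,N_h\delta_h\}\ge s^{N_h}u_h-\sqrt{N_h\delta_h}.\tag{4}$$

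We now use the lower quotas. The opened facilities that are not lucky for $h$ serve $(1-W_h)|\mathcal C|$ clients in total. They must therefore serve at least $\theta s(1-W_h)|\mathcal C_h|-k\Delta$ clients of color $h$. All their edges to $\mathcal C_h$ are ordinary, so at most $(1-u_h)|\mathcal C_h|$ of these clients are adjacent to the facility serving them. Since $|\mathcal C_h|=|\mathcal C|/m$, it follows that

$$\mu_h\ge\theta s-1+u_h-W_h-\frac{km\Delta}{|\mathcal C|}.\tag{5}$$

Combining (3), (4) and (5), every color satisfies

$$\mu_h\ge\psi_{s,\theta}(N_h)-\delta_h^{1/4}-\sqrt{N_h\delta_h}-W_h-\frac{km\Delta}{|\mathcal C|}.\tag{6}$$

It remains to average over $h$. Given $\xi=(\kappa,b_0,g)$, group the lucky opened facilities by the key $z=g(A|_{b_0})$. The count for $z$ depends only on $\tau(z)$, and is nonzero with probability at most $a(\kappa,b_0,g)$. Lemmas 10 and 11 give

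$$\mathbb E\,\psi_{s,\theta}(N_h)\ge L(s,\theta)-\delta^{1/4}.$$

By (2), we also have $\mathbb E\,\delta_h^{1/4}\le\delta^{1/4}$ and $\mathbb E\sqrt{N_h\delta_h}\le\sqrt\delta\le\delta^{1/4}$. All colors have equal size, so the missed fraction is $\mathbb E\mu_h$. The lemma now follows from (6). □

### 4.4 The Analysis of Running Time

We now prove Theorem 1. Given $\epsilon$, choose $\eta$ so small that $3\delta^{1/4}+2\eta\le\epsilon/10$. Below, $T_1$ and $T_2$ are computable functions that may depend on $s$ and $\epsilon$.

Since $r$ is constant, $k$ and $Q$ are polynomial in $K$. Each label assigns $O(\sqrt K)$ values, so $|\mathcal F|\le k|\Sigma|^{O(\sqrt K)}$. Apart from the choice of $g$, all probabilities in Algorithm 1 have a common denominator bounded by a computable function of $K$. Thus we need $m\le T_1(K)\log^3|\Sigma|$ colors, each with at most $T_1(K)$ clients.

Replicate all clients equally until

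$$|\mathcal C|\ge\max\{|\mathcal F|,\ |\Sigma|,\ 2^{T_1(K)},\ (2km/\eta)^{1/\epsilon}\}.$$

Then $m\le\log^4n$. Since $n\le2|\mathcal C|$, we also have $km\,n^{1-\epsilon}/|\mathcal C|\le\eta$. The instance is constructed in time $T_2(K)|\Sigma|^{O(\sqrt K)}$.

If $\mathcal I$ is satisfiable, then $opt=|\mathcal C|$ by Lemma 9. In a no-instance, Lemma 12 shows that every $(\theta,n^{1-\epsilon})$-feasible solution costs at least $(1+2L(s,\theta)-\epsilon/5)|\mathcal C|$. Suppose that an FPT$(k)$-time algorithm returns such solutions with ratio $1+2L(s,\theta)-\epsilon$. The cost of its output then distinguishes the two cases in time $T(K)|\Sigma|^{O(\sqrt K)}$ for a computable $T$. This contradicts Theorem 5.

For squared distances, the two costs are $|\mathcal C|$ and at least $(1+8L(s,\theta)-4\epsilon/5)|\mathcal C|$, and the same argument applies. Taking $\theta=1$ and using Lemma 7 proves the first part of Theorem 1.

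For $\theta>1-1/e$, choose a rational $s<1$ close enough to $1$ that $\theta s>1-e^{-s}$. Then $L(s,\theta)>1/e$ by Lemma 7, and a sufficiently small $\epsilon$ gives the second part. □

### 4.5 Solving the Two Extreme Cases

We now prove Theorem 2 by submodular maximization, following the approach of [Cohen-Addad *et al.*, 2019]. Fix an optimal solution, and let $G$ be the number of clients that it does not miss. Then $opt=3|\mathcal C|-2G\ge|\mathcal C|$. Create $k$ positions, and reserve $k_j$ of them for facility color $j$. Let $\epsilon'=\epsilon/2$.

For $s=0$, the problem is maximum coverage under a partition matroid. The algorithm of [Călinescu *et al.*, 2011] achieves expected ratio $1-1/e$ for any monotone submodular function under a matroid constraint. It therefore covers at least $(1-1/e)G$ clients in expectation.

For $s=1$, the lower quotas sum to one. An optimal cluster of size $n_i$ thus has exactly $\beta_hn_i$ clients of color $h$. For each position $i$, guess the largest multiple $w_i$ of $\epsilon'|\mathcal C|/k$ that is at most $n_i$. There are $(O(k/\epsilon))^k$ guesses.

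Consider pairs $(i,f)$ in which $f$ has the color reserved for position $i$. For a set $Y$ of pairs, let $\Phi(Y)$ be the maximum client mass that can be fractionally assigned to adjacent pairs in $Y$. Here each client has mass one, and $(i,f)$ accepts at most $\beta_hw_i$ of color $h$. This is a maximum flow value as a function of the available sinks, so it is monotone and submodular [Megiddo, 1974].

Scaling each nonempty optimal cluster by $w_i/n_i$ shows that the optimal pairs have value at least $G-\epsilon'|\mathcal C|$. Hence we can select one pair per position with expected value at least $(1-1/e)G-\epsilon'|\mathcal C|$.

Increase $w_1$ until $\sum_iw_i=|\mathcal C|$. The capacities for color $h$ now sum to $|\mathcal C_h|$, so we can assign the remaining mass arbitrarily to fill them all. Every fractional cluster is then exactly proportional. Merge clusters that use the same facility, fill unused facility quotas with empty clusters, and apply the rounding of [Bercea *et al.*, 2019]. Return the best solution over all guesses.

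In both cases, the expected cost is at most

$$3|\mathcal C|-2\Big(1-\frac1e\Big)G+\epsilon|\mathcal C|=\Big(1-\frac1e\Big)opt+\Big(\frac3e+\epsilon\Big)|\mathcal C|\le\Big(1+\frac2e+\epsilon\Big)opt.\qquad\square$$

## 5 Conclusions

Under ETH, the FPT$(k)$ ratio for DF-$k$-MED cannot be improved to $1+2/e+\epsilon$ for small $\epsilon$, even with very large violations. Lower quotas on disjoint client colors already cause the separation. On coverage instances, it occurs for every rational $s$ strictly between $0$ and $1$, and at neither endpoint.

We do not determine the optimal ratio, and a large gap to $4+\epsilon$ remains. It is open whether $1+2\max_sL(s)$ is achievable on coverage instances, and whether general metrics are harder still.
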